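\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\II}{\mathbb{I}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[One formula for two local bounds]{Spearman's footrule and Gini's gamma: One formula for the local upper bounds of bivariate copulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Knowing a rank correlation restricts the value of a bivariate copula at each point. For Spearman's footrule and Gini's gamma, the best upper bounds of this kind were found by Kokol Bukov\v sek, Ko\v sir, Moj\v skerc and Omladi\v c. Their derivation rests on an integral with nine cases and on two inversions carried out with computer algebra. We give a short self-contained proof of both results, for every value of the two measures and every point of the unit square. One integration, without cases, produces one equation, and both bounds are read off from it. We also recover the published piecewise formulas, which need a correction only at two corners of the square when Gini's gamma is zero.
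\end{abstract}

\keywords{Copula; Spearman's footrule; Gini's gamma; local bounds; shuffle}
\subjclass[2020]{Primary: 62H05; Secondary: 60E15, 62H20}

\maketitle

\section{Introduction}

A rank correlation is often the first thing that an analyst learns about the dependence in a data set, well before a copula is chosen. It is then useful to know how far this one number narrows the Fr\'echet--Hoeffding bounds. The narrowed, or \textit{local}, bounds were determined for Kendall's tau and Spearman's rho in \cite{NQRU}, and for Blomqvist's beta in \cite{NeUb}. Tankov \cite{Tan} formulated the method for any continuous monotone functional: evaluate the functional on the least copula with a given value at a given point, and invert the result.

For Spearman's footrule and Gini's gamma (see \cite{GNB} for a survey), the difficulty lies in carrying out these two steps. This was done by Kokol Bukov\v sek, Ko\v sir, Moj\v skerc and Omladi\v c. Their main results \cite[Theorems 5 and 7]{KKMO} describe the upper bounds on seven and nine areas of the unit square, respectively. The evaluation is taken from \cite[Proposition 4]{KKMO2}, where nine positions of a hexagon relative to the diagonal are distinguished. The inversion is done separately for each measure, with the help of Mathematica. The same bounds are the subject of \cite{BAFU} and \cite{Ube}. We have not seen the full texts of those two papers, so our comparison of proofs refers to \cite{KKMO,KKMO2}.

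Here we show that the nine cases are unnecessary. The least copula lives on four segments of slope $-1$, and the contribution of each segment is a difference of two squared positive parts. Only three nonconstant terms survive, and their arguments always come in the same order. This gives one formula for both measures on the whole square, and the order of the three arguments replaces the analysis of areas. The least copula is that of \cite[Theorem 3.2.3]{Nel}, the inversion and mixing argument is that of \cite{NQRU} and \cite[Theorem 2]{Tan}, and integration along the segments is used in \cite{Tan,KKMO2}. What we add is the evaluation \eqref{eq:key} and its use. We prove everything that we need.

Throughout, $\II=[0,1]$, $x_+=\max\{x,0\}$ and $x_+^2=(x_+)^2$. A copula is the distribution function of a pair $(U,V)$ of random variables uniform on $\II$. Every copula is nondecreasing and $1$-Lipschitz in each variable, and lies between $W(u,v)=(u+v-1)_+$ and $M(u,v)=\min\{u,v\}$.

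Sections 2 and 3 introduce the two measures and the least copula. The main result, Theorem \ref{thm:main}, is proved in Section 4 and written out in radicals in Section 5. Section 6 translates it into the notation of \cite{KKMO}.

\section{Preliminaries on measures of concordance}

\textit{Spearman's footrule} and \textit{Gini's gamma} of a copula $C$ are
\[
\phi(C)=6\int_0^1C(t,t)\,dt-2,\qquad
\gamma(C)=4\int_0^1\bigl(C(t,t)+C(t,1-t)\bigr)\,dt-2 .
\]
To treat them together, we put, for $\lambda\ge0$,
\[
\mu_\lambda(C)=4\int_0^1\bigl(C(t,t)+\lambda C(t,1-t)\bigr)\,dt-1,
\quad\text{so that}\quad \mu_0=\frac{1+2\phi}{3},\quad \mu_1=1+\gamma .
\]
The functional $\mu_\lambda$ is affine and nondecreasing in $C$, with $\mu_\lambda(W)=0$ and $\mu_\lambda(M)=1+\lambda$. By Fubini's theorem,
\[
\int_0^1C(t,t)\,dt=\EE(1-\max\{U,V\})=\tfrac12-\EE(U-V)_+,\qquad
\int_0^1C(t,1-t)\,dt=\EE(1-U-V)_+ .
\]
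This gives the familiar $l_1$ form of the two measures:
\begin{equation}\label{eq:mu}
\mu_\lambda(C)=1-4\,\EE(U-V)_+ +4\lambda\,\EE(1-U-V)_+ .
\end{equation}
Both $U-V$ and $1-U-V$ have mean zero, so changing their signs does not affect the expectations in \eqref{eq:mu}. Hence $\mu_\lambda$ is unchanged when $(U,V)$ is replaced by $(V,U)$ or by $(1-U,1-V)$.

\section{Preliminaries on local bounds}

Fix $(a,b)\in\II^2$ and $d\in[W(a,b),M(a,b)]$. Let $U$ be uniform on $\II$, and put
\begin{equation}\label{eq:shuffle}
V=\begin{cases}
1-U; & 0\le U\le a-d,\\
a+b-d-U; & a-d<U\le a,\\
1+d-U; & a<U\le 1-b+d,\\
1-U; & 1-b+d<U\le1 .
\end{cases}
\end{equation}
On these four segments $V$ runs over $[1-a+d,1]$, $[b-d,b]$, $[b,1-a+d]$ and $[0,b-d]$, so $V$ is uniform too. The copula $L_d$ of $(U,V)$ satisfies $L_d(a,b)=d$. The following fact is part of \cite[Theorem 3.2.3]{Nel}.

\begin{lemma}\label{lem:least}
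Every copula $C$ with $C(a,b)=d$ satisfies $L_d\le C$.
\end{lemma}

\begin{proof}
Fix $(u,v)\in\II^2$. If $\PP(U>u,V>v)=0$, then $L_d(u,v)=u+v-1\le C(u,v)$. Otherwise some point of the segments exceeds $(u,v)$ in both coordinates. Only points of the second segment can be exceeded in both coordinates by another point of the segments. So all the mass in $[0,u]\times[0,v]$ comes from the second segment, and
\[
L_d(u,v)=\bigl(d-(a-u)_+-(b-v)_+\bigr)_+ .
\]
This is at most $C(u,v)$, because $C$ is nondecreasing and $1$-Lipschitz in each variable.
\end{proof}

\section{Local bounds for Spearman's footrule and Gini's gamma}

To a point $(a,b)\in\II^2$ we attach the numbers
\[
s=|a-b|,\qquad p=|a+b-1|,\qquad m=M(a,b)-W(a,b)=\tfrac12(1-s-p).
\]
For $c\ge0$ we define
\[
X=2c+p-s,\qquad Y=c+p-s,\qquad Z=c-s,
\]
and
\begin{equation}\label{eq:h}
h(c)=4\lambda c(c+p)+X_+^2-Y_+^2-Z_+^2 .
\end{equation}
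Note that $X\ge Y\ge Z$, and that $X>Y$ for $c>0$. Thus
\[
\tfrac12h'(c)=2\lambda(2c+p)+2X_+-Y_+-Z_+
\]
is positive for $c>0$, unless $\lambda=0$ and $X\le0$, in which case $h(c)=0$. Also $h(0)=0$ and $h(c)\to\infty$ as $c\to\infty$. So for $y\ge0$ the equation $h(c)=y$ has a largest nonnegative solution $c^*$, and $h(c)\le y$ holds exactly for $0\le c\le c^*$.

\begin{theorem}\label{thm:main}
Let $\lambda\ge0$, $y\in[0,1+\lambda]$ and $(a,b)\in\II^2$. The largest value of $C(a,b)$ over all copulas with $\mu_\lambda(C)=y$ exists and equals
\[
\overline K_y(a,b)=W(a,b)+\min\{m,c^*\}.
\]
In particular, $\lambda=0$ and $y=(1+2\phi)/3$ give the pointwise supremum $\overline F_\phi$ of the copulas with footrule $\phi\in[-\frac12,1]$. Likewise, $\lambda=1$ and $y=1+\gamma$ give the pointwise supremum $\overline G_\gamma$ of the copulas with Gini's gamma $\gamma\in[-1,1]$.
\end{theorem}

\begin{proof}
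Replacing $(U,V)$ by $(V,U)$ or $(1-U,1-V)$, and correspondingly $(a,b)$ by $(b,a)$ or $(1-a,1-b)$, preserves $\mu_\lambda$, $s$, $p$, $m$ and $C(a,b)-W(a,b)$. We may therefore suppose that $(a,b)$ belongs to
\[
T=\{(a,b)\in\II^2;\ a\le b,\ a+b\le1\}.
\]
There $W(a,b)=0$, $m=a\le\frac12$, $s=b-a$ and $p=1-a-b$. We claim that
\begin{equation}\label{eq:key}
\mu_\lambda(L_c)=h(c)\qquad\text{for }0\le c\le m .
\end{equation}
On the four segments of \eqref{eq:shuffle}, with $d=c$, the difference $U-V$ is a function of $U$ with slope $2$. It runs over
\[
[-1,\ 2a-1-2c],\qquad[-s-c,\ Z],\qquad[2a-1-c,\ Y],\qquad[X,\ 1].
\]
A segment with range $[\alpha,\beta]$ contributes $2\int_\alpha^\beta x_+\,dx=\beta_+^2-\alpha_+^2$ to $4\,\EE(U-V)_+$. The endpoints other than $X,Y,Z,1$ are nonpositive, so
\[
4\,\EE(U-V)_+=Z_+^2+Y_+^2+1-X_+^2 .
\]
Next, $1-U-V$ equals $c+p$ on the second segment, which has mass $c$, and is nonpositive elsewhere. Hence $\EE(1-U-V)_+=c(c+p)$, and \eqref{eq:key} follows from \eqref{eq:mu}.

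Now let $\mu_\lambda(C)=y$ and $c=C(a,b)\in[0,m]$. By Lemma \ref{lem:least} and \eqref{eq:key} we have $h(c)\le y$, so $c\le\min\{m,c^*\}$. If $c^*\le m$, this bound is attained by $L_{c^*}$. If $c^*>m$, then $\mu_\lambda(L_m)\le y\le\mu_\lambda(M)$, so some convex combination of $L_m$ and $M$ has $\mu_\lambda=y$. Its value at $(a,b)$ is $m$.
\end{proof}

The lower bounds of \cite{KKMO} follow by reflection.

\begin{corollary}
For $\phi\in[-\frac12,1]$ and $\gamma\in[-1,1]$, the corresponding pointwise infima are
\begin{align*}
\underline F_\phi(a,b)&=\max\Bigl\{W(a,b),\ \tfrac12\Bigl(a+b-\sqrt{s^2+\tfrac23(1-\phi)}\Bigr)\Bigr\},\\
\underline G_\gamma(a,b)&=a-\overline G_{-\gamma}(a,1-b).
\end{align*}
\end{corollary}

\begin{proof}
The map $C\mapsto C'$, $C'(u,v)=u-C(u,1-v)$, is an involution of the set of copulas, and $\gamma(C')=-\gamma(C)$. This gives the second formula. For the first, note that
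\[
4\int_0^1C'(t,1-t)\,dt=\tfrac23\bigl(1-\phi(C)\bigr),\qquad (C'-W)(a,1-b)=(M-C)(a,b).
\]
The proof of Theorem \ref{thm:main} applies equally to the functional $4\int_0^1C(t,1-t)\,dt$, with $4c(c+p)$ in place of $h(c)$. At $(a,1-b)$ the roles of $s$ and $p$ are interchanged. So the largest value of $(M-C)(a,b)$ is $\min\{m,c\}$, where $c\ge0$ solves $4c(c+s)=\frac23(1-\phi)$. Since $M(a,b)=\frac12(a+b-s)$, the formula follows.
\end{proof}

\section{Explicit form of the upper bounds}

Let $\lambda\in\{0,1\}$. As $c$ grows, the three positive parts in \eqref{eq:h} become active in the order $X,Y,Z$. So $h$ agrees successively with the quadratics
\[
q_0=4\lambda c(c+p),\qquad q_1=q_0+X^2,\qquad q_2=q_1-Y^2,\qquad q_3=q_2-Z^2 .
\]
In particular, $q_2=(3+4\lambda)c^2+2(p+2\lambda p-s)c$ and $q_3=(2+4\lambda)c(c+p)-s^2$. The larger root $c_i$ of $q_i(c)=y$ is given in the following table.
\[
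\renewcommand{\arraystretch}{1.7}
\begin{array}{c|l|l}
 & \text{footrule: }\lambda=0,\ y=(1+2\phi)/3 & \text{gamma: }\lambda=1,\ y=1+\gamma\\ \hline
c_0 & \text{not needed} & \frac12\bigl(-p+\sqrt{p^2+y}\bigr)\\
c_1 & \frac12\bigl(s-p+\sqrt y\bigr) & \frac14\bigl(s-2p+\sqrt{2p^2-s^2+2y}\bigr)\\
c_2 & \frac13\bigl(s-p+\sqrt{(s-p)^2+3y}\bigr) & \frac17\bigl(s-3p+\sqrt{(s-3p)^2+7y}\bigr)\\
c_3 & \frac12\bigl(-p+\sqrt{p^2+2s^2+2y}\bigr) & \frac12\bigl(-p+\sqrt{p^2+\frac23(s^2+y)}\bigr)
\end{array}
\]
The changes occur at $t_1=\frac12(s-p)_+$, $t_2=(s-p)_+$ and $t_3=s$, where $h$ takes the values
\[
y_1=\lambda(s^2-p^2)_+,\qquad y_2=(s-p)_+(s-p+4\lambda s),\qquad y_3=(1+4\lambda)s^2+(2+4\lambda)sp .
\]
We define four areas of $\II^2$, omitting $R_0$ when $\lambda=0$:
\begin{align*}
R_0&=\{p\le s,\ \ y\le y_1,\ \ c_0\le m\}, & R_2&=\{y_2\le y\le y_3,\ \ c_2\le m\},\\
R_1&=\{p\le s,\ \ y_1\le y\le y_2,\ \ c_1\le m\}, & R_3&=\{y_3\le y,\ \ c_3\le m\}.
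\end{align*}

\begin{theorem}\label{thm:explicit}
For $\lambda\in\{0,1\}$ and $y\in[0,1+\lambda]$, we have $\overline K_y=W+c_i$ on each $R_i$, and $\overline K_y=M$ on the rest of $\II^2$.
\end{theorem}

\begin{proof}
Put $t_0=0$ and $t_4=\infty$. Then $h=q_i$ and $h'=q_i'$ on $[t_i,t_{i+1}]$, where $i=0,1$ are used only if $p\le s$. The function $h$ is strictly increasing, from $t_1$ on if $\lambda=0$. So at each point the inequalities of some $R_i$, apart from $c_i\le m$, hold, and they say that $c^*\in[t_i,t_{i+1}]$. In that case $q_i(c^*)=y$ and $q_i'(c^*)\ge0$, so $c_i$ is real and equals $c^*$. Now apply Theorem \ref{thm:main}.
\end{proof}

\section{Comparison with the published formulas}

The bounds are now fully determined. In this section we only check that Theorem \ref{thm:explicit} is \cite[Theorems 5 and 7]{KKMO} in different notation. Those theorems state that $\overline F_\phi=\delta^j$ on areas $\Delta^1,\dots,\Delta^7$, that $\overline G_\gamma=\omega^j$ on areas $\Omega^1,\dots,\Omega^9$ (with $\omega^9=\omega^1$), and that both bounds equal $M$ elsewhere.

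The two diagonals cut $\II^2$ into four triangles. On each of them, remove the absolute values from $s$ and $p$, and use $p^2-s^2=(1-2a)(1-2b)$. The table of Section 5 then gives the published functions as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
W+c_0 & W+c_1 & W+c_2 & W+c_3\\ \hline
 & \delta^1,\delta^7 & \delta^2,\delta^3,\delta^5,\delta^6 & \delta^4\\
\omega^1 & \omega^2,\omega^8 & \omega^3,\omega^4,\omega^6,\omega^7 & \omega^5
\end{array}
\]

The areas $\Delta^3$ and $\Omega^4$ are the images of $\Delta^2$ and $\Omega^3$ under $(a,b)\mapsto(1-b,1-a)$. The areas $\Delta^{8-j}$ and $\Omega^{10-j}$ are the images of $\Delta^j$ and $\Omega^j$ under $(a,b)\mapsto(b,a)$. Each $R_i$ is invariant under both maps, so only seven areas have to be identified. In terms of $y$, their definitions in \cite{KKMO} are
\begin{align*}
\Delta^1:\ \ &\sqrt y\le1-2a,\quad \sqrt y\le2b-1,\quad b-\tfrac12+\tfrac12\sqrt y\le a;\\
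\Delta^2:\ \ &2b-1\le\sqrt y,\quad 2b-1+\sqrt{(2b-1)^2+3y}\le3a,\quad b+1-3a\ge\sqrt{(2b-1)^2+3y};\\
\Delta^4:\ \ &|b+1-3a|\le\sqrt{(2b-1)^2+3y},\quad b\le\sqrt{1-y-(a-1)^2};\\
\Omega^1:\ \ &a\le\tfrac12,\quad \tfrac12\bigl(1+\tfrac y{1-2a}\bigr)\le b\le1-\tfrac y{4a};\\
\Omega^2:\ \ &b\le\tfrac12\bigl(1+\tfrac y{1-2a}\bigr),\quad y\le(1+2a-2b)^2+4a(1-b),\\
 &6b-2a-2\ge\sqrt{(2a-1)^2+3y},\quad b\ge\tfrac14\bigl(6a-1+\tfrac y{1-2a}\bigr);\\
\Omega^3:\ \ &6b-2a-2\le\sqrt{(2a-1)^2+3y},\quad b\le\tfrac18\bigl(3a+6-\tfrac ya\bigr),\\
 &5b+3-11a\ge\sqrt{(6b-3)^2+11y};\\
\Omega^5:\ \ &|5b+3-11a|\le\sqrt{(6b-3)^2+11y},\quad b+2a\le\sqrt{3a(a+2)-y}.
\end{align*}
For $\Delta^4$ and $\Omega^5$ the same inequalities with $a$ and $b$ interchanged are also required. We write $H=\{(a,b)\in\II^2;\ a\le b\}$.

\begin{proposition}\label{prop:areas}
For the footrule, $\Delta^1=R_1\cap H$, $\Delta^2=R_2\cap T$ and $\Delta^4=R_3$. For Gini's gamma, $\Omega^1=R_0\cap H$, $\Omega^2=R_1\cap H$, $\Omega^3=R_2\cap T$ and $\Omega^5=R_3$. In each equality we disregard the points where a denominator vanishes, and for $\Omega^2$ also the corner $(0,1)$.
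\end{proposition}

\begin{proof}
On $H$ we have $s-p=\min\{2b-1,1-2a\}$ and $m(m+p)=a(1-b)$. In particular, a point lies in $H$ and satisfies $p\le s$ exactly when $a\le\frac12\le b$. The condition $c_i\le m$ is equivalent to $y\le q_i(m)$ for $i=0,3$, since these $q_i$ increase on $[0,\infty)$ and $q_i(0)\le0$. The same holds for $i=2$ if $m>0$, since $q_2(0)=0$. Square roots are removed by means of
\begin{align*}
(b+1-3a)^2-(2b-1)^2&=3(b-a)(2-3a-b),\\
(5b+3-11a)^2-(6b-3)^2&=11(b-a)(6-11a-b),\\
(6b-2a-2)^2-(2a-1)^2&=3(2b-1)(6b-4a-1).
\end{align*}

\textit{Areas $\Delta^4$ and $\Omega^5$.} The first inequality and its transpose say that
\[
y\ge(1+4\lambda)s^2\pm(2+4\lambda)(b-a)(1-a-b),
\]
that is, $y\ge y_3$. The second and its transpose say that $y\le(2+4\lambda)\min\{a(1-b),b(1-a)\}-s^2=q_3(m)$.

\textit{Areas $\Delta^1$ and $\Omega^1$.} Both force $a\le\frac12\le b$. The inequalities then read $y\le y_2$, $c_1\le m$ for $\Delta^1$, and $y\le y_1$, $y\le q_0(m)$ for $\Omega^1$.

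\textit{Area $\Delta^2$.} The third inequality gives $a\le b$. If $b>\frac12$, the first and third give $b+1-3a\ge2(2b-1)$, that is, $a+b\le1$. So $\Delta^2\subseteq T$. On $T$ the inequalities read $y_2\le y$, $c_2\le m$ and $y\le y_3$.

\textit{Area $\Omega^3$.} The third inequality gives $a\le b$ and $y\le(b-a)(6-11a-b)$. For $a\le b$ the first says that $(2b-1)_+(6b-4a-1)\le y$. These are incompatible if $a+b>1$, since then $2b-1>b-a$ and $6b-4a-1>(6-11a-b)_+$. So $\Omega^3\subseteq T$. On $T$ the inequalities read $y_2\le y$, $y\le q_2(m)$ and $y\le y_3$.

\textit{Area $\Omega^2$.} The third inequality gives $b\ge\frac12$, strictly if $a>\frac12$, and the first then excludes $a>\frac12$. For $a<\frac12\le b$ the first two inequalities read $y_1\le y\le q_1(m)$. The last two read $y\le x(x+4s)$ for $x=2b-1$ and $x=1-2a$, that is, $y\le y_2$. Finally,
\[
q_1(m)-y_1=4(1-s)(m-t_1).
\]
So if $s<1$, then $y_1\le y\le q_1(m)$ forces $m\ge t_1$. As $q_1$ increases on $[t_1,\infty)$ and $q_1(t_1)=y_1$, the condition $y\le q_1(m)$ may be replaced by $c_1\le m$.
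\end{proof}

Nothing is lost by leaving a point out of an area when a denominator vanishes there. On the boundary of $\II^2$ the bound is $M$ anyway. An interior point of $R_0\cup R_1$ with $a=\frac12$ or $b=\frac12$ has $s=p$, hence $y=0$, and so it also lies in $R_2$.

The corner is a true, though harmless, exception. The point $(0,1)$ satisfies the inequalities of $\Omega^2$ exactly when $\gamma=0$, and $\omega^2$ then takes the value $\frac12$, whereas every copula vanishes there. The same happens for $(1,0)$ and $\Omega^8$. With these two points removed from $\Omega^2$ and $\Omega^8$, Theorem \ref{thm:explicit} and Proposition \ref{prop:areas} give \cite[Theorems 5 and 7]{KKMO} on all of $\II^2$, for all $\phi\in[-\frac12,1]$ and $\gamma\in[-1,1]$.

\end{document}
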